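# The Cost Advantage Needed to Deter Entry with Profitable Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the competitive facility location problem, the Leader and then the Follower open facilities, and each consumer goes to the open facility it prefers. Call a solution of the Leader *stable* if each of its facilities pays for itself and the Follower cannot gain by entering. We ask how many times cheaper the facilities must be for the Leader than for the Follower to guarantee a stable solution. Opening costs may depend on the site, and the profit from a consumer is assumed nonincreasing along its preferences. We prove that no constant factor suffices: with $m$ sites, a factor of order $(\log m/\log\log m)^{1/4}$ can be too small. The required factor remains unbounded when each side has only two cost values. For every fixed integer factor of at least 2, deciding whether a stable solution exists is NP-complete. Conversely, a factor $O(\varepsilon^{-1}\log^2 m)$ guarantees a stable solution that earns at least $1-\varepsilon$ times the monopoly profit. The required factor is therefore $(\log m)^{\Theta(1)}$; the exact exponent is left open.

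**Keywords:** *competitive facility location, entry deterrence, profitability, stable solution, lower bound*

## INTRODUCTION

This article concerns the Leader–Follower location model with fixed opening costs studied by Beresnev and Mel'nikov [3]. Two properties of a solution play separate roles there. One is the *profitability* of the individual facilities, from which the neighborhood for local search is built. The other is a *zero response* of the Follower, which certifies that the initial solution is optimal. The properties conflict: closing an unprofitable facility may admit the Follower, and opening a facility to exclude the Follower may make others unprofitable. We ask how large a cost advantage the Leader needs in order to have both.

Solutions with both properties go back to Dobson and Karmarkar [4]. Deterrence alone is cheap: by a theorem of Jiang, Munagala, and Wang [8], a large constant advantage lets the Leader exclude the Follower and keep almost the whole monopoly profit (see Section 3). However, that argument allows some facilities to subsidize others.

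When all sites have the same costs and all consumers the same weight, stable solutions are, up to the treatment of ties, the stable menus of Fish, Gonczarowski, and Hart [6]. Those authors asked how the required factor grows with the number $m$ of sites. The best published bounds that we know for that case are about $8/3$ from below and $m/2+\log_2(m+1)$ from above [5]. We know of no study of the question for the site-dependent costs of [3], and of no unbounded lower bound in either setting.

Our main result is that, with site-dependent costs, the required factor grows at least as a power of $\log m$. Thus, under any fixed advantage, there are instances in which the Leader can deter entry only by running some facility at a loss. We complement this with a polylogarithmic upper bound.

Section 1 defines stable solutions. Section 2 proves the lower bound and the related negative results. Section 3 gives an algorithm that constructs a stable solution of nearly optimal profit when the advantage is large enough.

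## 1. STATEMENT OF THE PROBLEM

We use the notation of [3]. There is a set $I$ of $m$ sites and a set $J$ of $n$ consumers. Opening site $i$ costs the Leader $f_i>0$ and the Follower $g_i>0$. Consumer $j$ has a linear order $\succ_j$ on $I$ and brings profit $p_{ij}\ge0$ to the owner of its best open site $i$. All data are rational. As in [3, Section 2], we assume throughout that $i\succ_j k$ implies $p_{ij}\ge p_{kj}$.

The Leader opens $X\subseteq I$. The Follower then solves Problem $F$: it opens a set $Z\subseteq I\setminus X$ maximizing its own profit. For $k\in I$, put
$$r_k(X)=\sum_{j\,\mid\, k\succcurlyeq_j i\ \text{for all } i\in X}p_{kj}.$$
For $k\in X$, this is the revenue of facility $k$, and $\Delta_k(X)=r_k(X)-f_k$ is its profitability in the sense of [3]. For $k\notin X$, it is the revenue of a single entrant at $k$.

**Lemma 1.** *The empty set is optimal in Problem $F$ if and only if $r_k(X)\le g_k$ for all $k\notin X$. If these inequalities are strict, it is the only optimal solution.*

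*Proof.* The Follower's profit from $Z$ is
$$\sum_{k\in Z}\bigl(r_k(X\cup Z)-g_k\bigr)\le\sum_{k\in Z}\bigl(r_k(X)-g_k\bigr),$$
with equality when $|Z|=1$. □

Accordingly, call $X$ *stable* if
$$r_k(X)\ge f_k,\qquad k\in X, \tag{1}$$
$$r_k(X)\le g_k,\qquad k\notin X. \tag{2}$$
The Leader has *advantage* $C$ if $g_i\ge Cf_i$ for all $i\in I$. Let $C(m)$ be the infimum of those $C$ for which every instance with at most $m$ sites and advantage $C$ has a stable solution.

Put $P(X)=\sum_{k\in X}\Delta_k(X)$. The *monopoly profit* $P^*=\max_X P(X)$ is the optimum of the classical facility location problem. The upper bound $UB$ of [3] is the optimum of the same problem with some $p_{ij}$ replaced by zero. Hence the Leader's optimal profit is at most $UB\le P^*$.

A consumer with *weight* $w$ and *list* $(i_1,\dots,i_s)$ is one that ranks these sites first, in this order, brings profit $w$ at each of them, and brings zero elsewhere. All consumers in Section 2 have this form.

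## 2. LOWER BOUND FOR THE REQUIRED COST ADVANTAGE

Fix an integer $C\ge2$. In this section $g_i=Cf_i$ for every site, so we specify only $f_i$. The constructions use two devices.

The first makes some consumers available exactly when a given site is open. Let $x$ be a site, and let $B$ be a set of consumers of total weight at most $b$, where $b>0$. To give $x$ a *guard of size $b$ holding $B$* means the following:

- add a site $x'$ and put it at the head of the list of every consumer in $B$;
- add a consumer of weight $3Cb$ with list $(x,x')$;
- set $f_x=4Cb$ and $f_{x'}=2b$.

The site $x'$ occurs in no other list. Each consumer will be held by at most one guard. A consumer is *released* if it is held by no guard or its guard is closed.

**Lemma 2.** *A stable solution contains exactly one of $x$ and $x'$. Thus $B$ is released if and only if $x$ is open. If $x$ is open, it earns at least $Cb$ from consumers other than the added one.*

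*Proof.* If both sites are closed, then $r_{x'}(X)\ge3Cb>g_{x'}$, contrary to (2). If both are open, then $r_{x'}(X)\le b<f_{x'}$, contrary to (1). The last claim follows from $f_x-3Cb=Cb$. □

The second device is the usual Condorcet cycle. Fix an integer $Q$, and let $U$ be a set of sites, each having a *position* $t\in\mathbb Z_Q$. A *ring of weight $w$ over $U$* consists of $Q$ consumers $s\in\mathbb Z_Q$, each of weight $w/Q$. Consumer $s$ lists the sites of $U$ in increasing order of $(t-s)\bmod Q\in\{0,\dots,Q-1\}$, with ties broken arbitrarily. A ring may be held by a guard.

**Lemma 3.** *Fix $X$ and a nonempty family of released rings of weights $w_e>0$ over sets $U_e$. Suppose that $|U_e\cap X|\le d_e$, where $d_e$ is a positive integer and $2d_e$ divides $Q$. If $\bigcap_e U_e$ contains a site in every position, then it contains a site $k\notin X$ with*
$$r_k(X)\ge\frac14\sum_e\frac{w_e}{d_e}.$$

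*Proof.* Consider ring $e$. Call a position occupied if it is the position of a site in $U_e\cap X$. Let $a_e(t)$ be the total weight of the consumers $s$ of this ring for which the cyclic arc $s,s+1,\dots,t$ contains no occupied position. These consumers prefer any site of $U_e$ in position $t$ to all of $X$.

Put $D=Q/d_e\ge2$. Of the $Q$ arcs consisting of $l$ positions, at most $ld_e$ contain an occupied position. The number of arcs without an occupied position is therefore at least
$$\sum_{l=1}^{D}(Q-ld_e)=\frac{Q(D-1)}2\ge\frac{QD}4.$$
So the mean of $a_e(t)$ over $t$ is at least $(w_e/Q)(D/4)=w_e/(4d_e)$.

Choose $t$ for which $\sum_e a_e(t)$ is at least its mean, and choose $k\in\bigcap_eU_e$ in position $t$. Then $r_k(X)\ge\sum_ea_e(t)$. Finally, $k\notin X$, since otherwise every $a_e(t)$ would vanish. □

In the next construction, an entrant collects a small amount from each ring on a root-to-leaf path of a tree. If the Leader opens many facilities in one subtree, stability forces it to open a large facility as well. This releases the rings of a fresh path in the next subtree.

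**Theorem 1.** *For every integer $C\ge2$, there is an instance with $g_i=Cf_i$ for all $i$ and*
$$m,\,n\le(16C)^{128C^4+2}$$
*that has no stable solution. Consequently,*
$$C(m)=\Omega\bigl((\log m/\log\log m)^{1/4}\bigr).$$

*Proof.* Put $S=128C^4$ and $Q=16C^22^S$. Take a complete ordered tree of height $S$ in which every internal node has $8C$ children. Let $h(v)$ be the height of node $v$, so that leaves have height zero. Let $\pi(v)$ be the path that starts at $v$ and repeatedly passes to the first child until it reaches a leaf. The instance has the following components.

(a) For each leaf $\ell$ and each $t\in\mathbb Z_Q$, there is a *small site* $(\ell,t)$ in position $t$. It lies *under* $v$ if $\ell$ belongs to the subtree rooted at $v$.

(b) For each node $v$ other than the root, there is a *large site* $y_v$.

(c) For each node $v$, there is a ring $R_v$ of weight $2^{h(v)}$ over the small sites under $v$.

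(d) Each small site $(\ell,t)$ has a guard of size 1 holding one consumer of weight 1, called its *signal*. After the guard, the signal lists the large sites on the path from the root to $\ell$, those nearer the root first.

(e) Each large site $y_v$ has a guard of size $b_v=2^{h(v)+1}$. If $v$ has a next sibling $v^+$, this guard holds the rings of the nodes of $\pi(v^+)$, whose total weight is $b_v-1$. Otherwise it holds nothing.

The rings on $\pi(\text{root})$ have no guard, and every other ring has exactly one. A small site has $g=4C^2$, and $y_v$ has $g=8C^22^{h(v)}$. The tree has $(8C)^S$ leaves and at most twice as many nodes. Hence $m$ and $n$ are both at most $5Q(8C)^S\le(16C)^{S+2}$.

Suppose that $X$ is stable. Let $N_v$ be the number of open small sites under $v$, and let $N$ be their total number. By Lemma 2, the released signals are exactly those of the open small sites. Moreover, an open large site $y_v$ serves at least $Cb_v$ signals, all belonging to small sites under $v$. Each signal is served at most once, so
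$$N_v\ge Cb_v\quad\text{if } y_v\in X,\qquad\qquad \sum_{v\mid y_v\in X}b_v\le N/C. \tag{3}$$
Each open small site earns at least $C$ from released rings. By (3), these rings have total weight at most $2^{S+1}+N/C$. Thus $CN\le2^{S+1}+N/C$, which gives
$$N\le2^{S+1}. \tag{4}$$

Call a node $v$ *exposed* if all rings on $\pi(v)$ are released and no large site on the path from the root to $v$, inclusive, is open. The root is exposed. We claim that every exposed node satisfies
$$N_v<8C^22^{h(v)}. \tag{5}$$
For the root, this follows from (4). For any other exposed node $v$, the site $y_v$ is closed, and all $N_v$ released signals under $v$ prefer it to every open site. Condition (2) gives $3Cb_v+N_v\le8C^22^{h(v)}$, which proves (5).

Next, every exposed internal node $v$ has an exposed child. If the large sites of all its children were open, (3) would give $N_v\ge8C\cdot C2^{h(v)}$, contrary to (5). So let $u$ be the first child with $y_u\notin X$. If $u$ is the first child of $v$, then $\pi(u)\subset\pi(v)$. Otherwise the large site of the preceding sibling is open, and Lemma 2 releases the rings on $\pi(u)$. In both cases $u$ is exposed.

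We obtain a root-to-leaf path of $S+1$ exposed nodes, ending at some leaf $\ell$. Their rings are released, and each of them lists $(\ell,t)$ for every $t$. By (5), Lemma 3 applies with $d_v=8C^22^{h(v)}$. It yields a small site $k\notin X$ with
$$r_k(X)\ge\frac{S+1}{32C^2}>4C^2=g_k,$$
which contradicts (2).

The size bound has logarithm $O(C^4\log C)$, and the estimate for $C(m)$ follows. □

The example can also be realized on a network of the kind considered in [3, Section 3]. Take the sites and consumers as vertices. Join each consumer to the sites of its list by edges with lengths in $(1,2)$, increasing along the list, and let the service radius be 2. Give the site vertices zero demand, and give the consumer vertices opening costs exceeding the total demand.

**Corollary.** *For every fixed integer $C\ge2$, it is NP-complete to decide whether an instance with $g_i=Cf_i$ for all $i$ has a stable solution.*

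*Proof.* Conditions (1) and (2) can be checked in polynomial time. Given a 3-CNF formula, take a separate copy of the instance of Theorem 1 for each clause. Let $T$ be the total weight of the consumers in all copies.

For each variable, add two literal sites $z$ and $\bar z$ with $f_z=3CT$ and $f_{\bar z}=2T$, and a consumer of weight $3CT$ with list $(z,\bar z)$. Put the literals of each clause at the head of every list in its copy.

As in Lemma 2, a stable solution contains exactly one of $z$ and $\bar z$, so it defines a truth assignment. If some clause were false, the restriction of the solution to its copy would be stable, contrary to Theorem 1.

Conversely, open exactly the true literals of a satisfying assignment. Each earns at least $3CT$, so (1) holds. A closed $z$ would earn at most $3CT+T\le g_z$, and a closed $\bar z$ at most $T\le g_{\bar z}$. Every site of a copy would earn zero. Hence (2) holds. □

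Theorem 1 uses many different costs. Two already make the required advantage unbounded, although our instances are then much larger. We use a result of Anbalagan et al. [1, Theorem 4.4 of the arXiv version], derived from a theorem of Haight [7]: *for every $W$ there is a finite digraph with no directed cycle of length at most $W$ in which every set of at most $W$ vertices has a common in-neighbor.*

**Theorem 2.** *For every integer $C\ge2$, there is an instance with $f_i\in\{2,4C\}$ and $g_i=Cf_i$ for all $i$ that has no stable solution.*

*Proof.* Choose $N_0$ with $\sum_{i=1}^{N_0}1/i>16C^2$. Put $W=17C^2N_0$ and $Q=2\cdot W!$, and take a digraph as above. For each vertex $v$ and each $t\in\mathbb Z_Q$, create a *main site* $(v,t)$ in position $t$. Give it a guard of size 1 holding its own ring of weight 1 over the main sites $(u,t')$ with $u\to v$. Add an unguarded ring of weight $W$ over all main sites.

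Suppose that a stable solution $X$ contains $N$ main sites. By Lemma 2, $CN\le W+N$, so $N\le W$. The vertices of these sites therefore induce an acyclic digraph and have a common in-neighbor $u$.

Order the open main sites topologically. The ring held by the guard of the $i$th site is released and lists at most $i-1$ open sites. All sites $(u,t)$ are listed by these $N$ rings and by the unguarded ring. Lemma 3 gives a closed main site $k$ with
$$r_k(X)\ge\frac14\Bigl(\frac W{\max\{N,1\}}+\sum_{i=1}^N\frac1i\Bigr).$$
The first term in parentheses exceeds $16C^2$ when $N\le N_0$, and the second does when $N>N_0$. Hence $r_k(X)>4C^2=g_k$, contrary to (2). □

## 3. ALGORITHM FOR CONSTRUCTING A STABLE SOLUTION

Return to an arbitrary instance, and write $f(Y)=\sum_{i\in Y}f_i$. Split a consumer $j$ with order $i_1\succ_j\dots\succ_j i_m$ into $m$ consumers. The $s$th has list $(i_1,\dots,i_s)$ and weight $p_{i_sj}-p_{i_{s+1}j}\ge0$, where $p_{i_{m+1}j}=0$. Discard those of weight zero. This changes no $r_k(X)$, so we may assume that every consumer is given by a weight and a list. Then $P(X)$ is the weight of the *served* consumers, those whose lists meet $X$, minus $f(X)$.

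For a set $G$ of consumers, let $w(G)$ be its weight and $r_k(X,G)$ its contribution to $r_k(X)$.

We use the following result [8, Theorem 1]. *Suppose that voters have complete and transitive preferences over subsets of $I$, monotone under inclusion. For every budget $\beta>0$ there is a set $Y$ with $f(Y)\le\beta$ such that each nonempty $Y'$ is strictly preferred to $Y$ by a fraction less than $32f(Y')/\beta$ of the voters.*

**Lemma 4.** *For every nonempty set $G$ of consumers and every $\tau>0$, there is a set $Y(G)$ with $f(Y(G))\le33w(G)/\tau$ such that, for all $X\supseteq Y(G)$ and $k\notin X$,*
$$r_k(X,G)\le\tau f_k,\qquad\text{and}\qquad r_k(X,G)=0\ \text{ if }\ m\tau f_k\le w(G). \tag{6}$$

*Proof.* Replace the consumers of $G$ by voters in numbers proportional to their weights. Each voter compares sets by the best listed site they contain. Apply the quoted theorem with $\beta=32w(G)/\tau$. Taking $Y'=\{k\}$ gives the first inequality.

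Now add all sites with $m\tau f_k\le w(G)$. Their total cost is at most $w(G)/\tau$, and the second condition holds because no such site lies outside $X$. □

Say that $X$ *protects* $G$ if (6) holds for all $k\notin X$. Protection is preserved when $X$ grows or $G$ shrinks.

Only some of the consumers need protection. As long as there is a site $k$ listed by unmarked consumers of total weight at least $2f_k$, mark those consumers. Let $G_0$ be the final marked set. The sites used in this process serve $G_0$ at cost at most $w(G_0)/2$. Therefore,
$$w(G_0)\le2P^*,\qquad r_k(X,J\setminus G_0)<2f_k\quad\text{for all }k\text{ and }X. \tag{7}$$

Let $X^*$ maximize $P$, and let $0<\varepsilon\le1$. With $\tau=66/\varepsilon$, the set $X^*\cup Y(G_0)$ has $P\ge(1-\varepsilon)P^*$ and satisfies (2) under advantage $68/\varepsilon$; here $Y(\varnothing)=\varnothing$. This is the constant-factor statement of the Introduction. The growth in Theorem 1 is thus caused by requirement (1).

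To obtain (1) as well, the algorithm keeps $G_0$ partitioned into protected *groups*. It merges groups of similar weight, as in the logarithmic method of Bentley and Saxe [2]. Put
$$K=\max\{9,\lceil\log_2m\rceil\},\qquad \tau=1584K/\varepsilon.$$

The *preliminary step* creates the single group $G_0$ and sets $X=X^*\cup Y(G_0)$.

Each *main step* performs one of two operations.

*Merging.* If the weights of two groups differ by a factor of at most 2, replace them by their union $G$ and add $Y(G)$ to $X$.

*Closing.* If $\Delta_k(X)<0$ for some $k\in X$, let $G$ be the set of marked consumers served by $k$. Remove $k$ from $X$ and remove these consumers from their groups. If $G\ne\varnothing$, make it a new group and add $Y(G)$ to $X$.

Empty groups are discarded. The algorithm stops when neither operation applies.

**Theorem 3.** *Let $0<\varepsilon\le1$, and suppose that the Leader has advantage $2000K^2/\varepsilon$. Then the algorithm stops after finitely many steps at a stable solution $X$. The Follower's only optimal response to $X$ is empty, and the Leader's profit satisfies*
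$$P(X)\ge(1-\varepsilon)P^*\ge(1-\varepsilon)UB.$$

*Proof.* Closing an unprofitable facility increases $P$, so $X^*$ satisfies (1). If $G_0=\varnothing$, the theorem follows from (7) and Lemma 1. Otherwise, scale the data so that $w(G_0)=1$.

*Termination.* Put $\varphi(t)=t^{1-1/K}$. By concavity and $m\le2^K$, any $m$ or fewer nonnegative numbers satisfy
$$\sum_i\varphi(t_i)\le2\varphi\Bigl(\sum_i t_i\Bigr). \tag{8}$$
If $0<a\le b\le2a$, then both numbers are at most $\frac23(a+b)$. Hence
$$\varphi(a)+\varphi(b)\ge(3/2)^{1/K}\varphi(a+b)\ge\Bigl(1+\frac1{3K}\Bigr)\varphi(a+b). \tag{9}$$

Consider any finite initial part of the run. Let $A$ be the sum of $\varphi(w(G))$ over $G_0$ and the groups created by closing. Let $B$ be the same sum over the groups created by merging. In both sums, weights are taken at the time of creation. By (9), the sum of $\varphi(w(G))$ over the current groups is at most $A-B/(3K)$. It is nonnegative, so
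$$A+B\le4KA. \tag{10}$$

We have $33/\tau=\varepsilon/(48K)$ and $48K\le2^K$, and therefore $\varphi(33/\tau)\le1/(24K)$. By (8) and Lemma 4, the creation of a group $G$ adds sites with
$$\sum_{k\in Y(G)}\varphi(f_k)\le\frac{\varphi(w(G))}{12K}.$$
By (10), the sum of $\varphi(f_k)$ over all additions, counted with multiplicity, is at most $A/2$.

Let $\sigma$ be the total weight of the groups created when sites of $X^*$ are closed for the first time. There are at most $m$ such closings, so $\sigma\le m$. Every other closing of a site $k$ corresponds to a distinct earlier addition of $k$, and any group it creates has weight less than $f_k$. Using (8) again, we get $A\le1+2\varphi(\sigma)+A/2$. Thus
$$A\le6\mu,\qquad\text{where }\mu=\max\{1,\sigma\}\le m. \tag{11}$$

Since all $f_k$ are positive, the number of additions is bounded, and so is the number of closings. Each merging reduces the number of groups. Hence the algorithm stops.

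*Stability.* Every group is protected when it is created. When a site $k$ is closed, the consumers remaining in the old groups keep their best listed open site, if they have one, and contribute nothing to $r_k$. So all groups stay protected.

At termination, (1) holds, and the weights of any two groups differ by a factor greater than 2. Fix $k\notin X$ and divide the groups into three classes.

- The groups of weight at most $\tau f_k$ have total weight at most $2\tau f_k$.
- At most $K$ groups have weight strictly between $\tau f_k$ and $m\tau f_k$. Each contributes at most $\tau f_k$ to $r_k(X)$.
- The remaining groups contribute nothing, by (6).

Together with (7), this gives
$$r_k(X)<\bigl(2+(K+2)\tau\bigr)f_k\le\frac{2000K^2}{\varepsilon}f_k\le g_k.$$
Thus $X$ is stable, and by Lemma 1 the Follower's only optimal response is empty.

*Profit.* Let $E$ be the total cost of all additions, including the preliminary one. Every group has $w(G)\le1$, so $w(G)\le\varphi(w(G))$. By Lemma 4, (10), and (11),
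$$E\le\frac{\varepsilon}{48K}(A+B)\le\frac{\varepsilon\mu}2.$$

Let $\sigma'\ge\sigma$ be the total weight of all groups created by closing. Suppose that the closed site $k$ served the marked set $G$ and unmarked consumers of weight $u$. Removing it saves $f_k>u+w(G)$ and reduces the served unmarked weight by at most $u$. So, from $X^*$ to the final $X$, the served unmarked weight minus the opening cost grows by at least $\sigma'-E$. Over the same run, the served marked weight falls by at most $\min\{1,\sigma'\}$. Therefore,
$$P(X)-P^*\ge\sigma'-\min\{1,\sigma'\}-E\ge\mu-1-\frac{\varepsilon\mu}2\ge-\frac\varepsilon2\ge-\varepsilon P^*,$$
where the last inequality follows from (7). □

Theorems 1 and 3 give positive constants $c_1$ and $c_2$ such that, for all large $m$,
$$c_1\Bigl(\frac{\log m}{\log\log m}\Bigr)^{1/4}\le C(m)\le c_2\log^2m.$$
We have not optimized the constants, and we make no claim about the running time of the algorithm.

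Two questions remain open. The first is the exact order of $C(m)$. The second is whether a constant advantage suffices when all sites have equal costs, as in [6]. Theorem 3 applies to that case and replaces the linear bound of [5] by $O(\log^2m)$, but our lower bounds need at least two cost values.
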